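# A Short Convergence Proof for Adversarial Low-Rank Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

AdvCLIP-LoRA (Ghiasvand et al., 2025) adapts a vision-language model by alternating projected stochastic ascent on a perturbation with stochastic descent on two low-rank factors. Its convergence theorem gives an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations with batches of size $\mathcal O(\epsilon^{-2})$. The existing analysis tracks the worst-case perturbation as the weights move. We give a proof that needs no tracking, based on the function $\max_z\{f(W,z)+\lambda\|z-\delta\|^2\}$. A descent step changes the weight $\lambda$ by an additive constant, an ascent step changes it by a constant factor, and one choice of $\lambda$ makes the two changes cancel. The proof uses neither Lipschitz continuity of the maximizer nor smoothness of the primal function. It recovers the original dependence on all parameters and covers any number of inner ascent steps.

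## 1 Introduction

Large vision-language models are often adapted with Low-Rank Adaptation (LoRA), which freezes the pre-trained weights and learns a low-rank correction (Hu et al., 2022). To make the adapted model robust, Ghiasvand et al. (2025) combine LoRA with adversarial training (Madry et al., 2018). They also give a convergence theorem for the resulting method, AdvCLIP-LoRA, when the loss is strongly concave in the perturbation.

Their analysis follows Lin et al. (2020) and takes one imported proposition and five lemmas. Much of its length has two sources:

**(i)** Descent is measured on the primal function $\Phi$. This requires showing that the maximizer $\delta^\star(W)$ is Lipschitz and then that $\Phi$ is smooth.

**(ii)** Ascent is measured against $\delta^\star(W_t)$, which moves. This requires a recursion for the tracking error, a bound on the step lengths that drive it, and a substitution back into the descent estimate.

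We remove both by placing the distance term *inside* the maximum that defines $\Phi$. The states before and after a step can then be compared at one and the same perturbation.

Our contributions are as follows.

- We prove the theorem from two short lemmas, one for each player, whose sum telescopes.
- We obtain explicit constants for every number $\tau$ of inner steps, under a weaker restriction on the learning rate.
- We make precise the sampling convention on which the theorem depends.

## 2 Preliminaries and Related Work

### 2.1 Fine-Tuning via LoRA

LoRA writes the weights as $W=W_0+BA$, with $A\in\mathbb R^{r\times k}$ and $B\in\mathbb R^{d\times r}$. All norms are Euclidean or Frobenius, including norms of pairs. If a function of $W$ has gradient $H$, its gradient in $(A,B)$ is
$$
JH:=(B^\top H,\;HA^\top),\qquad\text{and}\qquad \|JH\|^2\le(\|A\|^2+\|B\|^2)\|H\|^2. \tag{1}
$$

### 2.2 Adversarial Robustness

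Given a set $\Delta\subset\mathbb R^n$ of admissible perturbations, adversarial fine-tuning solves
$$
\min_{A,B}\Phi(W_0+BA),\qquad \Phi(W)=\max_{\delta\in\Delta}f(W,\delta),\qquad f(W,\delta)=\mathbb E_\xi F(W,\delta;\xi).
$$
Without the factorization, this is the problem studied by Lin et al. (2020) for simultaneous updates and by Boţ and Böhm (2023) for alternating ones. Appendix A compares the proof techniques.

## 3 The AdvCLIP-LoRA Algorithm

Fix $A_0$, $B_0=0$ and $\delta_0\in\Delta$. Write $W_t=W_0+B_tA_t$, and let $J_t$ be the map (1) at $(A_t,B_t)$. Iteration $t$ has two stages.

1) Starting from $\delta_t$, apply the following projected step $\tau\ge1$ times and call the result $\delta_{t+1}$:
$$
\delta\ \leftarrow\ \mathcal P_\Delta\Big(\delta+\frac{\eta_\delta}{M}\sum_{i=1}^M\nabla_\delta F(W_t,\delta;\xi_i)\Big). \tag{2}
$$

2) Update both factors:
$$
(A_{t+1},B_{t+1})=(A_t,B_t)-\eta_wJ_tH_t,\qquad H_t=\frac1M\sum_{i=1}^M\nabla_WF(W_t,\delta_{t+1};\xi_i). \tag{3}
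$$

Each average uses fresh independent samples. The original proof also relies on this, since it treats $H_t$ as unbiased at the updated perturbation, although the original pseudocode draws one batch for both stages. Appendix C covers a shared batch when the sample gradients are Lipschitz, and shows that with a shared batch and no further condition the theorem is false.

## 4 Convergence Analysis

This section states the result, and Appendix B proves it. The assumptions are those of Ghiasvand et al. (2025).

**Assumption 4.1.** For all $W$ and all $\delta\in\Delta$,
$$
\mathbb E_\xi\nabla F(W,\delta;\xi)=\nabla f(W,\delta),\qquad \mathbb E_\xi\|\nabla F(W,\delta;\xi)\|^2\le G^2.
$$

**Assumption 4.2.** The set $\Delta$ is convex and compact, with diameter $D$. The function $f$ is $\mu$-strongly concave in $\delta$, and each of $\nabla_Wf$ and $\nabla_\delta f$ is $\ell$-Lipschitz in $(W,\delta)$.

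Put $\kappa=\ell/\mu\ge1$, and let $\delta^\star(W)$ be the maximizer of $f(W,\cdot)$ on $\Delta$. Danskin's theorem says that the maximum of a $C^1$ function over a compact set is differentiable wherever the maximizer is unique, with
$$
\nabla\Phi(W)=\nabla_Wf(W,\delta^\star(W)).
$$
We use it only to identify the quantity to be bounded, $\nabla_{(A,B)}\Phi(W_t)=J_t\nabla\Phi(W_t)$.

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold, and that $\|A_t\|\le c_A$ and $\|B_t\|\le c_B$ for all $t$. Set*
$$
c^2=c_A^2+c_B^2,\qquad \theta=1-(1-\eta_\delta\mu)^\tau,\qquad \Delta_\Phi=\Phi(W_0)-\mathbb E\Phi(W_T).
$$
*If $0<\eta_\delta\le1/\ell$ and $0<\eta_w\le\min\{\theta/(8\kappa\ell c^2),\,1/(2G)\}$, then for all $T,M\ge1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla_{(A,B)}\Phi(W_t)\|^2\le\frac{4\Delta_\Phi}{\eta_wT}+\frac{8\ell^2c^2D^2}{\theta T}+\frac{28\kappa c^2G^2}{M}. \tag{4}
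$$
*In particular, fix a constant $a\in(0,1]$ and take the learning rates of Ghiasvand et al.,*
$$
\eta_\delta=\frac a\ell,\qquad \eta_w=\frac a8\min\Big\{\frac1{\kappa\ell(c_A^4+c_B^4)},\ \frac1{\kappa^2\ell c^2},\ \frac1{(G^2+\kappa\ell c_A^4c_B^2)^{1/2}}\Big\}.
$$
*Then some $t\in\{0,\dots,T-1\}$ satisfies $\mathbb E\|\nabla_{(A,B)}\Phi(W_t)\|^2\le\epsilon^2$, where, up to rounding,*
$$
T=\mathcal O\Big(\frac{4\Delta_\Phi/\eta_w+\kappa\ell^2c^2D^2}{\epsilon^2}\Big),\qquad M=\mathcal O\Big(\frac{\kappa c^2G^2}{\epsilon^2}\Big). \tag{5}
$$

**Remark 4.1.** The bounds (5) are those reached at the end of the original proof, except that its additional term $G^2/\epsilon^2$ in $M$ is not needed. For fixed $\tau$, the total cost is $\mathcal O(\epsilon^{-4})$ stochastic gradients.

**Remark 4.2.** Three points of notation matter when comparing the statements.

- The original display prints the bound on $T$ as a bound on the squared gradient. Its proof and the remark following it show that an iteration count is meant.
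- The gradient bounded in that proof is the one in $(A,B)$, as here. The gradient in $W$ need not become small. For example, if $W_0=0$, $r<d=k$ and $\Phi(W)=(1+\|W-I\|^2)^{1/2}$, its norm is at least $1/\sqrt2$ at every $W=BA$.
- The original defines $\Delta_\Phi$ with $W_{T+1}$. That version follows, within a factor of $2$, by applying (4) with $T+1$ and dropping the last summand.

## 5 Conclusion

The convergence of AdvCLIP-LoRA follows from one ascent inequality and one descent inequality, each applied at a fixed perturbation. Maximizing over that perturbation replaces the usual analysis of a moving maximizer. The factor $\kappa^2$ in the learning rate arises from a single requirement: the added quadratic must be small enough to preserve strong concavity.

## References

- A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.
- R. I. Boţ and A. Böhm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. *SIAM J. Optim.*, 2023. arXiv:2007.13605.
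- Z. Chen, Y. Zhou, T. Xu and Y. Liang. Proximal gradient descent-ascent: variable convergence under KŁ geometry. *ICLR*, 2021.
- J. M. Danskin. *The Theory of Max-Min.* Springer, 1967.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- S. Ghadimi, G. Lan and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 2016.
- S. Ghiasvand, H. Ehsani Oskouie, M. Alizadeh and R. Pedarsani. Few-shot adversarial low-rank fine-tuning of vision-language models. arXiv:2505.15130, 2025.
- E. Hu et al. LoRA: low-rank adaptation of large language models. *ICLR*, 2022.
- J. Li, M. Nagarajan, S. Pan and N. Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.
- T. Lin, C. Jin and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
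- A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- S. Mu and D. Klabjan. On the convergence rate of LoRA gradient descent. *ICML*, 2026. arXiv:2512.18248.
- G. Tapia-Riera, C. Castera and N. Papadakis. On the convergence of proximal algorithms for weakly-convex min-max optimization. arXiv:2603.28484, 2026.
- R. Wang, C. Liu and J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
- J. Yang, A. Orvieto, A. Lucchi and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.
- *High-probability generalization analysis of LoRA training by SGD.* arXiv:2612.06649, 2026.

## Appendix A. Related Work

### A.1 Gradient Descent Ascent

Lin et al. (2020) and Boţ and Böhm (2023) derive recursions for $\|\delta_t-\delta^\star(W_t)\|^2$. Chen et al. (2021) add this distance to $\Phi$ to form a Lyapunov function. Yang et al. (2022) and Li et al. (2026) add the gap $\Phi-f$ instead. All of these arguments pass through the smoothness of $\Phi$, which rests on the stability of the maximizer. The proof below needs neither fact. It also needs no bound on the expected step length.

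Tapia-Riera et al. (2026) give a simplified proof for alternating descent ascent. To our knowledge, it does not treat sampled gradients or low-rank factors.

We borrow three standard devices:

- evaluating two envelopes at the optimizer of one of them (Davis and Drusvyatskiy, 2019);
- the three-point inequality for a projected gradient step (see Beck, 2017);
- comparing a noisy projected step with its noiseless version (Ghadimi et al., 2016).

Our quadratic has the opposite sign to that of a Moreau envelope: it rewards distance from $\delta$. We are not aware of an earlier use of this potential for descent ascent.

### A.2 Convergence of LoRA

Mu and Klabjan (2026) and Wang et al. (2026) study LoRA without an adversary and without assuming bounded factors. The expansion behind (10) is the usual one in this literature; compare Lemma B.3 of arXiv:2612.06649.

Ghiasvand et al. (2025) control step lengths by bounding the second moment of a mini-batch gradient by $G^2/M$. In general only its variance obeys that bound, and we use it only for the variance.

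## Appendix B. Convergence Analysis

We define the potential, prove one lemma for each player, and add the two. By Assumption 4.1, $\|\nabla f\|\le G$, and the error of a fresh mini-batch gradient has conditional mean zero and second moment at most $G^2/M$.

**Definition B.1.** For $0\le\lambda\le\mu/4$ and $\delta\in\Delta$, let
$$
V_\lambda(W,\delta)=\max_{z\in\Delta}\big\{f(W,z)+\lambda\|z-\delta\|^2\big\}.
$$

Clearly
$$
\Phi(W)\le V_\lambda(W,\delta)\le\Phi(W)+\lambda D^2. \tag{6}
$$
The expression in braces is $(\mu/2)$-strongly concave in $z$. So if $\hat z$ is its maximizer, then
$$
f(W,z)+\lambda\|z-\delta\|^2\le V_\lambda(W,\delta)-\tfrac\mu4\|z-\hat z\|^2\qquad\text{for all }z\in\Delta. \tag{7}
$$

**Lemma B.1 (ascent).** *If $\eta_\delta\le1/\ell$ and $0\le\lambda\le\mu/4$, then*
$$
\mathbb EV_\lambda(W_t,\delta_{t+1})\le\mathbb EV_{(1-\theta)\lambda}(W_t,\delta_t)+\frac{3\theta\lambda G^2}{\ell\mu M}.
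$$

*Proof.* Consider one step of (2), condition on the past, and suppress the argument $W_t$. Write the step as $\delta^+=\mathcal P_\Delta(\delta+\eta_\delta(\nabla f(\delta)+e))$, where $e$ is the sampling error, and put $q=1-\eta_\delta\mu$. For every $z\in\Delta$,
$$
\begin{aligned}
\|z-\delta^+\|^2&\overset{(a)}\le\|z-\delta\|^2-\|\delta^+-\delta\|^2+2\eta_\delta\langle\nabla f(\delta)+e,\delta^+-z\rangle\\
&\overset{(b)}\le q\|z-\delta\|^2+2\eta_\delta\big(f(\delta^+)-f(z)\big)+2\eta_\delta\langle e,\delta^+-z\rangle.
\end{aligned}\tag{8}
$$
Here (a) is the optimality condition of the projection. Step (b) uses $\eta_\delta\ell\le1$ and the smoothness and strong concavity inequalities
$$
\begin{aligned}
\langle\nabla f(\delta),\delta^+-\delta\rangle&\le f(\delta^+)-f(\delta)+\tfrac\ell2\|\delta^+-\delta\|^2,\\
\langle\nabla f(\delta),\delta-z\rangle&\le f(\delta)-f(z)-\tfrac\mu2\|z-\delta\|^2.
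\end{aligned}
$$

Now let $z$ attain $V_\lambda(\delta^+)$, and let $z_0$ attain $V_{q\lambda}(\delta)$. Inequality (7) for $V_\lambda(\delta^+)$, evaluated at the point $\delta^+$, gives
$$
f(\delta^+)\le f(z)+(\lambda-\tfrac\mu4)\|z-\delta^+\|^2\le f(z).
$$
So the middle term in (8) can be dropped. Using (7) for $V_{q\lambda}(\delta)$ and $\lambda\le\mu/4$, we get
$$
\begin{aligned}
V_\lambda(\delta^+)&\le f(z)+q\lambda\|z-\delta\|^2+2\lambda\eta_\delta\langle e,\delta^+-z\rangle\\
&\le V_{q\lambda}(\delta)-\lambda\|z-z_0\|^2+2\lambda\eta_\delta\langle e,\delta^+-z\rangle\\
&\le V_{q\lambda}(\delta)+\lambda\eta_\delta^2\|e\|^2+2\lambda\eta_\delta\langle e,\delta^+-z_0\rangle,
\end{aligned}
$$
where the last line completes the square in $z-z_0$.

Let $\bar\delta$ be the result of the same step with $e=0$. Then $\|\delta^+-\bar\delta\|\le\eta_\delta\|e\|$, and $\bar\delta-z_0$ is determined by the past. Hence $\mathbb E\langle e,\delta^+-z_0\rangle\le\eta_\delta\mathbb E\|e\|^2$, and
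$$
\mathbb EV_\lambda(\delta^+)\le V_{q\lambda}(\delta)+3\lambda\eta_\delta^2G^2/M. \tag{9}
$$
Apply (9) to the $\tau$ steps from last to first. The weight becomes $q^\tau\lambda=(1-\theta)\lambda$. The errors sum to at most the stated amount, because $\eta_\delta^2\sum_{j<\tau}q^j=\theta\eta_\delta/\mu\le\theta/(\ell\mu)$. $\square$

For the second lemma, write
$$
g_t=\nabla_{(A,B)}\Phi(W_t),\qquad m_t=H_t-\nabla_Wf(W_t,\delta_{t+1}),\qquad \rho=2\eta_w\ell^2c^2.
$$

**Lemma B.2 (descent).** *Suppose the factors are bounded as in Theorem 4.1. If $\eta_w(G+\ell c^2)\le1$ and $\rho\le\lambda\le\mu/4$, then on every sample path*
$$
V_{\lambda-\rho}(W_{t+1},\delta_{t+1})\le V_\lambda(W_t,\delta_{t+1})-\tfrac{\eta_w}4\|g_t\|^2+\eta_wc^2\|m_t\|^2.
$$

*Proof.* Fix $z\in\Delta$. Put $u=J_t\nabla_Wf(W_t,z)$ and $v=(v_A,v_B)=J_tH_t$. By (3),
$$
W_{t+1}-W_t=-\eta_w(B_{t+1}v_A+v_BA_t)=-\eta_w(B_tv_A+v_BA_t)+\eta_w^2v_Bv_A.
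$$
The first form has norm at most $\eta_wc\|v\|$. The inner product of the second with $\nabla_Wf(W_t,z)$ is at most $-\eta_w\langle u,v\rangle+\eta_w^2G\|v\|^2/2$. Since $f(\cdot,z)$ is $\ell$-smooth and $\eta_w(G+\ell c^2)\le1$,
$$
f(W_{t+1},z)-f(W_t,z)\le-\eta_w\langle u,v\rangle+\tfrac{\eta_w}2\|v\|^2=\tfrac{\eta_w}2\big(\|v-u\|^2-\|u\|^2\big). \tag{10}
$$

Let $s=\max\{\|z-\delta_{t+1}\|,\ \|z-\delta^\star(W_t)\|\}$. By (1) and Assumption 4.2, $\|v-u\|\le c\|m_t\|+c\ell s$ and $\|g_t\|\le\|u\|+c\ell s$. Therefore
$$
\|v-u\|^2\le2c^2\|m_t\|^2+2c^2\ell^2s^2,\qquad \|u\|^2\ge\tfrac12\|g_t\|^2-c^2\ell^2s^2.
$$
Substituting into (10), and noting that $\frac32\eta_wc^2\ell^2\le\rho$, gives
$$
f(W_{t+1},z)+(\lambda-\rho)\|z-\delta_{t+1}\|^2\le\big[f(W_t,z)+\lambda s^2\big]-\tfrac{\eta_w}4\|g_t\|^2+\eta_wc^2\|m_t\|^2.
$$
The bracket is at most $V_\lambda(W_t,\delta_{t+1})$. If $s=\|z-\delta_{t+1}\|$, this holds by definition. Otherwise (7) with weight $0$ bounds the bracket by $\Phi(W_t)$, and (6) applies. Maximizing over $z$ proves the lemma. $\square$

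**Proof of Theorem 4.1.** Choose $\lambda=\rho/\theta$, so that $\lambda-\rho=(1-\theta)\lambda$. Since $0<\theta\le1$, the condition on $\eta_w$ gives $\rho\le\lambda\le\mu/4$ and $\eta_w(G+\ell c^2)\le1$.

Put $U_t=\mathbb EV_{\lambda-\rho}(W_t,\delta_t)$. Adding the two lemmas and using $\mathbb E\|m_t\|^2\le G^2/M$ yields
$$
U_{t+1}\le U_t-\frac{\eta_w}4\mathbb E\|g_t\|^2+(1+6\kappa)\frac{\eta_wc^2G^2}M.
$$
By (6), $U_0-U_T\le\Delta_\Phi+\lambda D^2$. Summing over $t<T$ and dividing by $\eta_wT/4$ gives (4).

For the particular learning rates, $\theta\ge\eta_\delta\mu=a/\kappa$, so the condition on $\eta_w$ holds. The right side of (4) is at most $\epsilon^2$ once
$$
T\ge\frac{8\Delta_\Phi/\eta_w+16\kappa\ell^2c^2D^2/a}{\epsilon^2}\qquad\text{and}\qquad M\ge\frac{56\kappa c^2G^2}{\epsilon^2}.
$$
Some summand is no larger than the average, which proves (5). $\square$

## Appendix C. Sharing One Batch Between the Stages

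This appendix is not needed for Theorem 4.1. Take $\tau=1$, the case treated in the original proof, and suppose that (2) and (3) use the same samples.

### C.1 Lipschitz Sample Gradients

Both lemmas remain valid, so only the bound on $\mathbb E\|m_t\|^2$ needs attention. Suppose that each $\nabla_WF(W,\cdot\,;\xi)$ is $\ell$-Lipschitz. Let $\bar m$ be the error of the batch gradient in $W$ at the noiseless point $\bar\delta$. That point does not depend on the batch, so $\mathbb E\|\bar m\|^2\le G^2/M$. Moreover,
$$
\|m_t\|\le\|\bar m\|+2\ell\|\delta_{t+1}-\bar\delta\|\le\|\bar m\|+2\|e\|.
$$
Hence $\mathbb E\|m_t\|^2\le9G^2/M$, and Theorem 4.1 holds with $60$ in place of $28$.

### C.2 A Counterexample Without Such a Condition

Fix any $M$, any $\eta_w$ and any $\eta_\delta\in(0,1]$, and put $b=\eta_\delta/M$. Let $\Delta$ be the unit ball of $\mathbb R^n$, with $n\ge8/b^2$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,b/2]$ and $0$ on $[b,\infty)$.

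At most $n/2$ coordinates of a point $z\in\Delta$ exceed $b/2$. So the functions $p_j(z)=n\chi(z_j)/\sum_i\chi(z_i)$ are smooth near $\Delta$, lie in $[0,2]$ on $\Delta$, and average to $1$ over $j$. For scalar $W$ and $j$ uniform on $\{1,\dots,n\}$, define
$$
F(W,z;j)=\sin W+z_j-\tfrac12\|z\|^2+\omega\sin(W/\omega)\,(p_j(z)-1),
$$
where $\omega>0$ is small enough that $\omega\|\nabla p_j\|\le1$ on $\Delta$. The last term has mean zero. Both assumptions therefore hold with $\ell=\mu=1$, $D=2$ and $G^2=13$, whatever the value of $M$.

Start from $W_0=0$, $A_0=1$, $B_0=0$ and $\delta_0=0$. While $W_t=0$, the point $\delta_{t+1}$ equals $(1-\eta_\delta)\delta_t$ plus $\eta_\delta$ times the average of the sampled coordinate vectors. All its coordinates are nonnegative, and each sampled coordinate is at least $b$. Thus $\partial_WF(0,\delta_{t+1};j)=p_j(\delta_{t+1})=0$ for every sampled $j$. The factors never move, yet $\|\nabla_{(A,B)}\Phi(W_t)\|=1$ for all $t$.
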